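# ROUNDING APPROXIMATELY SPARSE FUNCTIONS AND A WEAK-TYPE IDEMPOTENT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an integer-valued function on $\mathbb F_2^n$ has Fourier weight at most $\epsilon$ outside some $s$ characters. We prove that it lies within squared distance $O(\epsilon)$ of an integer-valued function with at most $s\cdot 2^{(2+\epsilon s)^{O(1)}}$ nonzero Fourier coefficients. Exponential dependence on a power of $\epsilon s$ is necessary. Gopalan, O'Donnell, Servedio, Shpilka and Wimmer proved a rounding theorem of this kind for Boolean functions with $\epsilon=O(1/s^4)$. We also find the exact threshold for their statement, which is $4/(s+1)^2$.

As an application we extend the Green–Sanders idempotent theorem from $\ell_1$ to weak $\ell_1$. The $j$th largest Fourier coefficient of an integer-valued function is $O(1/j)$ for all $j$ if and only if the function is a signed sum of indicators of affine subspaces, with $O(1)$ subspaces of each codimension.

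**Key words.** Fourier sparsity, granularity, stability theorems, idempotent theorem

**AMS subject classifications.** 42C10, 06E30, 11B30, 68R99

## 1. Introduction

A Boolean function whose spectrum is approximately simple is often close to one whose spectrum is exactly simple. When "simple" means low degree, this is the content of the theorems of Friedgut, Kalai and Naor [FKN02] and of Kindler and Safra [KS02]. The analogue for sparsity is due to Gopalan et al. [GOS+11, Theorem 3.4]: a Boolean function with Fourier weight $\epsilon\le 1/(400s^4)$ outside $s$ characters is $\epsilon/2$-close to an $s$-sparse Boolean function. They used this to analyze a sparsity tester. Later work has mostly concerned testers [YZ20, GMR26]. Chakraborty et al. [CDD+24] extended the theorem to finite abelian groups, again for an $\ell_2$-distance $\sqrt\epsilon$ of order at most $1/s$.

Green and Sanders [GS08] obtain exact structure from a different hypothesis. They show that an integer-valued function with $\sum_\alpha|\hat f(\alpha)|\le A$ is a signed sum of boundedly many subspace indicators, and Sanders [San19] bounds their number by $\exp(A^{3+o(1)})$. See [CHZZ24] for a version allowing pointwise error. Their hypothesis controls all scales together: it forces weight at most $A^2/s$ outside the top $s$ coefficients, for every $s$.

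We ask what a bound at a single scale implies. *If an integer-valued function is approximated by a real function with $s$ characters, how many characters does an equally good integer-valued approximation need?* We show that the cost is governed by the product of $s$ and the squared error.

### 1.1. Sparsity, tails, and granularity

Write $f:\mathbb F_2^n\to\mathbb R$ as $f=\sum_\alpha \hat f(\alpha)\chi_\alpha$, where $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. Let $\mathrm{Spec}(f)$ be the support of $\hat f$ and let $\mathrm{spar}(f)=|\mathrm{Spec}(f)|$. We call $f$ *$s$-sparse* if $\mathrm{spar}(f)\le s$, and *Boolean* if its values are $\pm1$. Norms of functions use the uniform probability measure, logarithms have base 2, and a *flat* is an affine subspace.

DEFINITION 1.1. *Let $\mathrm{tail}_s(f)=\min_{|S|\le s}\sum_{\alpha\notin S}\hat f(\alpha)^2$. Following [GOS+11], call $f$ $k$-granular if all its Fourier coefficients lie in $2^{-k}\mathbb Z$.*

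For integer-valued $f$ and $F$ we have $\Pr[f\ne F]\le\|f-F\|_2^2$, so our upper bounds also hold in Hamming distance.

### 1.2. Our results and techniques

**1.2.1. Rounding with an arbitrary tail.** Our main result has no smallness assumption.

THEOREM 1.2. **[Rounding]** *Let $f:\mathbb F_2^n\to\mathbb Z$ satisfy $\mathrm{tail}_s(f)\le\epsilon$, and put $K=\epsilon s$. There is $F:\mathbb F_2^n\to\mathbb Z$ with*
$$\|f-F\|_2^2=O(\epsilon)\qquad\text{and}\qquad \mathrm{spar}(F)\le s\cdot2^{(2+K)^{O(1)}}.$$
*In particular, $f \bmod 2$ is $O(\epsilon)$-close to an $\mathbb F_2$-polynomial of degree $\log s+(2+K)^{O(1)}$. All implied constants are absolute.*

Both bounds are optimal up to the power of $K$, even for $\{0,1\}$-valued $f$ (Theorem 7.1). So integrality costs only a constant factor in sparsity precisely in the range $\epsilon=O(1/s)$. When $K$ is a small constant, the degree bound alone can be deduced from optimal Reed–Muller testing [BKS+10].

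The proof starts from the hashing of Fourier coefficients used in [FGKP06, GOS+11]. If the characters are hashed into $2^k$ buckets, then $2^k$ times the projection of $f$ to a bucket is integer-valued. The tail limits us to about $1/\epsilon$ buckets, so a bucket holds about $K$ of the main characters and we cannot isolate them. Instead we cover the characters that interact inside buckets by a few nearly disjoint subspaces. This uses the polynomial Freiman–Ruzsa theorem [GGMT25]. In a typical bucket, different subspaces then contribute independent random variables. Their sum is nearly an integer, so each is nearly constant modulo 1.

It remains to turn this local information into global approximations, with no loss depending on $k$. We prove an $L_2$ testing theorem for this purpose (Theorem 4.1), which lets us round on each subspace separately. A fourth-moment argument (Theorem 3.3) then removes the remaining error exactly.

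**1.2.2. Small tails.** When $K$ is small, it suffices to round the Fourier coefficients.

THEOREM 1.3. **[Small tails]** *Let $\epsilon=\mathrm{tail}_s(f)$.*

1. *Suppose $f$ is integer-valued and $\epsilon\le 1/(50s)$. Choose $k$ with $2s\le 2^k<4s$, and round every $\hat f(\alpha)$ to the nearest multiple of $2^{-k}$. The resulting function $F$ is integer-valued, $\|f-F\|_2^2\le\frac{12}{11}\epsilon$, and $\mathrm{spar}(F)\le s+24\epsilon s^2$.*
2. *Suppose $f$ is Boolean, $s\ge48$, and $\epsilon<4/(s+1)^2$. Then $f$ is $\frac3{11}\epsilon$-close to an $s$-sparse Boolean function.*

The threshold in Part 2 is exact whenever $s+1$ is a power of two. At a constant multiple of it, a Boolean $O(\epsilon)$-approximation can need $\Omega(s^2)$ characters (Section 7). This is why we allow integer values. Non-Boolean approximants also arise for low-degree functions on the biased cube [DFH17].

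**1.2.3. A weak-type idempotent theorem.** Rounding at every scale gives a characterization.

THEOREM 1.4. **[Weak-type idempotent theorem]** *Let $f:\mathbb F_2^n\to\mathbb Z$ and $A\ge2$. If the $j$th largest of the numbers $|\hat f(\alpha)|$ is at most $A/j$ for every $j$, then*
$$f=\sum_i\pm\mathbf 1_{V_i}$$
*for a list of flats $V_i$ with at most $2^{A^{O(1)}}$ entries of each codimension. Conversely, if such a list has at most $B$ entries of each codimension, then the $j$th largest coefficient has magnitude at most $4B^2/j$.*

This class is much larger than that of [GS08]. For example, $\sum_{d\le n}(-1)^d\mathbf 1[x_1=\dots=x_{d-1}=0,\ x_d=1]$ belongs to it but has spectral norm $\Omega(n)$. Our bound has the same singly exponential form as that of [San19].

**Organization of the paper.** Section 2 collects preliminaries. Section 3 treats nearly granular functions and proves Theorem 1.3. Section 4 proves the testing theorem, and Section 5 constructs the subspaces. These are combined in Section 6 to prove Theorem 1.2. Lower bounds are in Section 7, and Theorem 1.4 is proved in Section 8.

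## 2. Preliminaries

Write $\mathrm P_Sf=\sum_{\alpha\in S}\hat f(\alpha)\chi_\alpha$, and let $\|t\|_{\mathbb T}$ be the distance from $t\in\mathbb R$ to $\mathbb Z$. A function has spectrum in a subspace $W$ exactly when it is constant on the cosets of $W^\perp$. The uncertainty principle says that $\Pr[u\neq0]\cdot\mathrm{spar}(u)\ge1$ for every nonzero $u$. For integer-valued $F$ we often use
$$\|\hat F\|_\infty\le\|F\|_1\le\|F\|_2^2.\tag{2.1}$$
The next fact is the integer-valued form of results in [GOS+11, BC99].

FACT 2.1. *If $F$ is integer-valued and $\mathrm{spar}(F)=s\ge1$, then every nonzero coefficient has magnitude at least $1/s$, and $F\bmod 2$ has degree at most $\log s$.*

*Proof.* The first claim is clear for $s=1$. Let $s\ge2$ and $\alpha\in\mathrm{Spec}(F)$. The number of other $\beta\in\mathrm{Spec}(F)$ with $\chi_\beta(h)=\chi_\alpha(h)$ has mean $(s-1)/2$ over $h$, and exceeds its mean at $h=0$. So it is at most $s/2-1$ for some $h$. Apply induction to $F+\chi_\alpha(h)F(\cdot+h)$, which is $(s/2)$-sparse and has coefficient $2\hat F(\alpha)$ at $\alpha$.

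If $F\bmod2$ has a monomial of degree $d$, then $F$ has odd sum on a $d$-dimensional subcube. All $2^d$ coefficients of that restriction are nonzero, so $s\ge2^d$. □

### 2.1. The bucket test

Let $k\ge0$. Choose $x,h_1,\dots,h_k\in\mathbb F_2^n$ and $z\in\mathbb F_2^k$ uniformly and independently. The associated *bucket* is $C=\{\alpha:\langle\alpha,h_i\rangle=z_i\text{ for all }i\}$. For real-valued $g$, define
$$X_k(g)=\sum_{\omega\in\mathbb F_2^k}(-1)^{\langle\omega,z\rangle}g\Big(x+\sum_i\omega_ih_i\Big)=2^k\,\mathrm P_Cg(x).\tag{2.2}$$
The first expression is an integer if $g$ is integer-valued. The second is an integer if $g$ is $k$-granular.

DEFINITION 2.2. *Let $\Lambda_k$ be the group of functions $a+b$ with $a$ integer-valued and $b$ $k$-granular. Put*
$$N_k(u)=2^k\|u\|_2^2,\qquad \mathrm{dist}_k(g)=\min_{p\in\Lambda_k}N_k(g-p),\qquad \eta_k(g)=\mathbf E\|X_k(g)\|_{\mathbb T}^2 .$$
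*Call $u$ $k$-reduced if $\|u\|_\infty\le\frac12$ and $\|\hat u\|_\infty\le2^{-k-1}$.*

The group $\Lambda_k$ is discrete, since its members take values in $2^{-k}\mathbb Z$. Parseval's identity gives $\mathbf E X_k(u)^2=N_k(u)$, so $\eta_k\le\mathrm{dist}_k$. Equality holds for $k=0$. Both $\sqrt{\eta_k}$ and $\sqrt{\mathrm{dist}_k}$ are subadditive, and both are invariant under negation, translation, and multiplication by a character.

If $u$ is not $k$-reduced, then subtracting a suitable $\pm\mathbf 1_{\{x\}}$ or $\pm2^{-k}\chi_\alpha$ strictly decreases its norm. In particular, $g-p$ is $k$-reduced whenever $p$ attains $\mathrm{dist}_k(g)$.

### 2.2. Tools from testing and additive combinatorics

FACT 2.3 ([BKS+10, Theorem 1]). *There is an absolute $\epsilon_1>0$ such that the following holds for $1\le k\le n$. If $p:\mathbb F_2^n\to\mathbb F_2$ has distance $\delta$ from the polynomials of degree less than $k$, then its sum over a random $k$-dimensional flat is nonzero with probability at least $\min\{2^{k-1}\delta,\epsilon_1\}$.*

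Let $E(B)$ be the number of quadruples in $B^4$ with sum zero. The Balog–Szemerédi–Gowers theorem [TV06, §2.5] and the polynomial Freiman–Ruzsa theorem [GGMT25, Theorem 1.2] give the following, after replacing a coset by its span.

FACT 2.4. *There is an absolute $c_1\ge1$ such that if $D\ge2$ and a nonempty $B\subseteq\mathbb F_2^n$ has $E(B)\ge|B|^3/D$, then some subspace of size at most $2|B|$ contains at least $D^{-c_1}|B|$ points of $B$.*

LEMMA 2.5. *Let $0<\tau\le Q$. Given $m$ subspaces of size at most $Q$, there are at most $m$ subspaces $W_i$ of size at most $\tau(Q/\tau)^m$ such that each given subspace lies in some $W_i$, and $|W_i\cap W_j|<\tau$ for $i\ne j$.*

*Proof.* While two subspaces $W,W'$ share at least $\tau$ points, replace them by their sum. Each such step satisfies $|W+W'|/\tau\le(|W|/\tau)(|W'|/\tau)$. □

## 3. Structural theorems about nearly granular functions

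As in the usual proof of the theorem of [FKN02], we compare a second and a fourth moment. Here the comparison is uniform in $k$.

LEMMA 3.1. *If $u$ is $k$-reduced and $N=N_k(u)$, then $\mathbf EX_k(u)^4\le N/2+3N^2$.*

*Proof.* Put $L=2^k$ and expand the first expression in (2.2). Averaging over $z$ leaves the quadruples of $\omega$'s with sum zero. Their entries are all equal, or form two distinct pairs, or are all distinct. The points indexed by up to three distinct $\omega$'s are independent and uniform. Therefore
$$\mathbf EX_k(u)^4=L\|u\|_4^4+3L(L-1)\|u\|_2^4+L(L-1)(L-2)\sum_\alpha\hat u(\alpha)^4 .$$
The three terms are at most $N/4$, $3N^2$ and $N/4$. □

LEMMA 3.2. *If $\mathrm{dist}_k(g)\le1/36$, then $\mathrm{dist}_k(g)\le48\,\eta_k(g)$.*

*Proof.* Every real $t$ satisfies $\|t\|_{\mathbb T}^2\ge\frac16(t^2-\frac32t^4)$. This is clear for $|t|\le\frac12$. For $\frac12\le|t|\le\frac56$ the number $1/36$ lies between the two sides, and for larger $|t|$ the right side is negative.

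Let $u=g-p$ attain $N=\mathrm{dist}_k(g)$. By Lemma 3.1,
$$\eta_k(g)=\eta_k(u)\ge\tfrac16\big(\tfrac14N-\tfrac92N^2\big)\ge N/48.\qquad\square$$

THEOREM 3.3. *Let $f$ be integer-valued and $g$ be $k$-granular, with $N_k(f-g)<1/6$. Let $F$ be obtained by rounding each $\hat f(\alpha)$ to the nearest multiple of $2^{-k}$. Then $F$ is integer-valued and $\|f-F\|_2\le\|f-g\|_2$.*

*Proof.* Let $a$ be integer-valued and $b$ be $k$-granular, and put $A=N_k(a)$, $B=N_k(b)$. Then $2^k\|a\|_1\le A$ and $\|b\|_\infty\le\sum_\alpha|\hat b(\alpha)|\le B$. Hence
$$N_k(a+b)\ge A+B-2AB.\tag{3.1}$$

We claim that each $u\in\Lambda_k$ with $N=N_k(u)<1/6$ has such a decomposition $u=a+b$ with $A,B\le N$. Since $\Lambda_k$ is discrete, we may induct on $N$.

Suppose $u$ is $k$-reduced. Since $X_k(u)$ is an integer, $N=\mathbf EX_k(u)^2\le\mathbf EX_k(u)^4\le N/2+3N^2$. This forces $u=0$.

Otherwise, decrease the norm of $u$ by subtracting $\pm\mathbf 1_{\{x\}}$ or $\pm2^{-k}\chi_\alpha$. Decompose the result by induction and restore the subtracted term. Only one summand changes, so $u=a+b$ with $\min\{A,B\}<1/6$. As (3.1) is symmetric, assume $B\le A$. Then $N\ge A(1-2B)\ge 2A/3$, so $A<1/4$. It follows that $N\ge A+B(1-2A)\ge A$, proving the claim.

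Apply the claim to $f-g=a+b$. The function $f-a=g+b$ is both integer-valued and $k$-granular. By (2.1), $\|\hat a\|_\infty<2^{-k}/6$, so this function is $F$. □

*Proof of Theorem 1.3.* For Part 1, let $S$ attain the tail. Round the coefficients of $\mathrm P_Sf$ to get a $k$-granular $g$. With $y=2^k/s\in[2,4)$,
$$N_k(f-g)\le\frac1{4y}+\frac y{50}<\frac16 .$$
By Theorem 3.3, $F$ is integer-valued and $\delta=\|f-F\|_2^2<2^{-k}/6\le1/(12s)$. Each coefficient of $f-F$ is at most $\delta$ in magnitude by (2.1), and is at most the corresponding coefficient of $f$ in magnitude. Thus $\delta\le s\delta^2+\epsilon$, giving $\delta\le\frac{12}{11}\epsilon$.

Let $t=|\mathrm{Spec}(F)\setminus S|$. Each of these $t$ characters has $|\hat f(\alpha)|\ge\frac562^{-k}>\frac5{24s}$. Hence $t\le24\epsilon s^2\le s/2$, which proves Part 1.

Suppose $t\ge1$. By Fact 2.1, the nonzero coefficients of $F$ have magnitude at least $1/(s+t)>\delta$. Expanding the weight of $F+(f-F)$ outside $S$ gives
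$$\epsilon\ge\frac t{(s+t)^2}-\frac{2t\delta}{s+t}+\delta-s\delta^2\ge\frac t{(s+t)^2}\ge\frac1{(s+1)^2}.\tag{3.2}$$

For Part 2, multiply $f$ by a character so that $0\in S$. The function $(1+f)/2$ has weight $\epsilon/4<(s+1)^{-2}\le1/(50s)$ outside $S$. The argument above, including (3.2), rounds it to an integer-valued $F'$ with spectrum in $S$. Then $F=2F'-1$ is $s$-sparse and $\Pr[F\ne f]\le\frac3{11}\epsilon$.

We finish as in [GT13]. The function $F^2-1$ has sparsity at most $\binom s2+1$ and is nonzero with probability less than $\frac{12}{11}(s+1)^{-2}$. By the uncertainty principle it is zero. □

## 4. Analysis of the bucket test

We now remove the hypothesis of Lemma 3.2.

THEOREM 4.1. *There is an absolute $\theta>0$ such that, for all $k,n$ and $g:\mathbb F_2^n\to\mathbb R$, if $\eta_k(g)\le\theta$ then $\mathrm{dist}_k(g)\le48\,\eta_k(g)$.*

Modulo 1, members of $\Lambda_k$ are nonclassical polynomials of degree less than $k$ [TZ12]. For fixed $k$, the theorem is thus related to the description of near-extremizers of Gowers norms in [ET12]. We need constants independent of $k$, as [BKS+10] obtained for $\mathbb F_2$-valued functions.

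Call $g$ *$k$-far* if $\mathrm{dist}_k(g)>1/36$. We will pass from a $k$-far function to a $(k-1)$-far one while barely increasing $\eta$. The use of an induction with summable losses follows [BKS+10]. Put $\theta_1=\min\{\epsilon_1/100,1/2000\}$.

LEMMA 4.2. *If $k\ge1$, $\eta_k(g)\le\theta_1$ and $\mathrm{dist}_{k-1}(2g)\le\theta_1$, then $g$ is not $k$-far.*

*Proof.* Halving a decomposition of $2g$ gives $g=a/2+b+u$, with $a$ integer-valued, $b$ $k$-granular and $N_k(u)\le\theta_1$. Thus $\eta_k(a/2)\le4\theta_1$, so $X_k(a)$ is odd with probability at most $16\theta_1$.

If $k\le n$, the $h_i$ are linearly independent with probability at least $1/4$. By Fact 2.3, $a\bmod2$ agrees with a polynomial of degree less than $k$ outside a set $B$ of density at most $128\theta_12^{-k}$. If $k>n$, this holds with $B=\emptyset$.

Let $p$ be the sum over $\mathbb Z$ of the monomials of that polynomial. Each monomial is $(k-1)$-granular, so $p/2$ is $k$-granular. Since $a-p-\mathbf 1_B$ is even, $(a-\mathbf 1_B)/2\in\Lambda_k$. Therefore $\sqrt{\mathrm{dist}_k(g)}\le\sqrt{32\theta_1}+\sqrt{\theta_1}<1/6$. □

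Define $\lambda_k=4$ for $k\le6$, and $\lambda_k=(1+(k+1)^22^{1-k})/(1-2^{-k})$ for $k\ge7$. These numbers lie in $[1,4]$ and have a finite product.

LEMMA 4.3. *Let $k\ge1$, and let $g$ be $k$-far with $\eta=\eta_k(g)\le\theta_1/200$. Then some $(k-1)$-far function $g'$ has $\eta_{k-1}(g')\le\lambda_k\eta$.*

*Proof.* For $w=(h,c)\in\mathbb F_2^n\times\mathbb F_2$, let $T_wg(x)=(-1)^cg(x+h)$ and $D_w=1-T_w$. Then
$$\mathbf E_w\,\eta_{k-1}(D_wg)=\eta,\qquad D_{w+w'}=D_w+T_wD_{w'}.$$
Any fixed $w$ is a sum of two uniformly distributed elements. Subadditivity therefore gives $\eta_{k-1}(D_wg)\le4\eta$ for *every* $w$.

Let $Z$ be the set of $w$ for which $D_wg$ is not $(k-1)$-far. For $w\in Z$, Lemma 3.2 gives $\mathrm{dist}_{k-1}(D_wg)\le192\eta\le\theta_1$. For $w,w'\in Z$ we get $\mathrm{dist}_{k-1}(D_{w+w'}g)\le4\theta_1<1/36$. So $Z$ is a subgroup. Since $D_{(0,1)}g=2g$, Lemma 4.2 shows that $(0,1)\notin Z$. If $k\le6$, take $g'=2g$.

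Let $k\ge7$. Some linear form $(h,c)\mapsto c+\langle\alpha,h\rangle$ vanishes on $Z$. Replacing $g$ by $\chi_\alpha g$, we may assume $\alpha=0$. Then
$$g+g(\cdot+h)\text{ is $(k-1)$-far for every }h.\tag{4.1}$$

By a linear change of the variable $\omega$ in (2.2), the conditional mean of $\|X_k(g)\|_{\mathbb T}^2$ given $z$ is the same for all $z\ne0$. Call it $\eta^*$, so that $\eta^*\le\eta/(1-2^{-k})$.

Let $Y$ be the value of $X_k(g)$ at $z=0$, regarded as a function of the independent variables $x,x+h_1,h_2,\dots,h_k$. Resampling one of these changes $Y$ by a quantity distributed as $X_k(g)$ with $z$ a standard basis vector. Resampling all $k+1$ in turn gives an independent copy $Y'$ with $\mathbf E\|Y-Y'\|_{\mathbb T}^2\le(k+1)^2\eta^*$. Hence there is $t\in[-\frac12,\frac12]$ with $\mathbf E\|Y-t\|_{\mathbb T}^2\le(k+1)^2\eta^*$.

Put $g_1=g-2^{-k}t$. This leaves $X_k$ unchanged for $z\ne0$ and replaces $Y$ by $Y-t$. Conditioning on $z_1=0$, we obtain
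$$\mathbf E_h\,\eta_{k-1}\big(g_1+g_1(\cdot+h)\big)\le\big(1+(k+1)^22^{1-k}\big)\eta^*\le\lambda_k\eta.$$
Choose $h$ so that $g'=g_1+g_1(\cdot+h)$ meets this bound. If $g'$ were not $(k-1)$-far, Lemma 3.2 would give $\mathrm{dist}_{k-1}(g')\le\theta_1$. Then
$$\sqrt{\mathrm{dist}_{k-1}(g+g(\cdot+h))}\le\sqrt{\theta_1}+2^{-(k+1)/2}<1/6,$$
contradicting (4.1). □

*Proof of Theorem 4.1.* Take $\theta=\theta_1/(200\prod_{k\ge1}\lambda_k)$. If $g$ were $k$-far, iterating Lemma 4.3 would give a $0$-far function with $\eta_0\le\theta_1/200$. This is impossible because $\eta_0=\mathrm{dist}_0$. So Lemma 3.2 applies. □

## 5. Hashing a spectrum into independent parts

A *circuit* is a minimal linearly dependent set. Throughout this section, $L=2^\ell$ and $C$ is the kernel of a uniformly random linear map $\Theta:\mathbb F_2^n\to\mathbb F_2^\ell$.

PROPOSITION 5.1. *Let $M$ be a sufficiently large integer, and let $S\subseteq\{\alpha:\alpha_1=1\}$ have size at most $ML$. There are subspaces $W_1,\dots,W_m$ with*
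$$m\le M^{O(1)},\qquad|W_i|\le2^{M^{O(1)}}L,\qquad|W_i\cap W_j|<2^{-M^4}L\quad(i\ne j)$$
*that have the following property. Put $S_i=(S\cap W_i)\setminus\bigcup_{j<i}W_j$. With probability at least $1-1/M$, every circuit in $S\cap C$ is contained in a single $S_i$.*

We first cover the relevant points by exponentially many subspaces. We then show that a polynomial-size sample of these spans almost all of the same points. The sampling step is a second-moment version of the spread method of [ALWZ21, FKNP21].

*Proof.* Put $\tau=2^{-M^4}L$. Circuits in $S$ have size at least 4, and $\Pr[|S\cap C|>M^3]\le M^{-2}$. So we consider circuits of size $r$, for $4\le r\le M^3$. A fixed $r$-circuit lies in $C$ with probability $L^{1-r}$.

For subspaces $U,U'$, the expected number of $r$-circuits in $S\cap C$ containing a point of $U$ and a different point of $U'$ is at most
$$|S|^{r-2}|U\cap U'|L^{1-r}\le M^{r-2}|U\cap U'|/L,\tag{5.1}$$
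because the other $r-2$ points determine the sum of these two. We fix $r$ in Steps 1–3.

*Step 1: a fine partition.* Put $\kappa=M^{-8r}$, $\rho=\kappa^{c_1+1}$ and $q=\lceil\rho L\rceil$. Choose a maximal family of disjoint $q$-element sets $B_1,\dots,B_J\subseteq S$, each contained in a subspace $U_j$ of size at most $2ML$. Then $J\le ML/q\le M/\rho$.

The remainder $B_0$ satisfies $E(B_0)<\kappa(ML)^3$. Otherwise $|B_0|\ge\kappa L$, and Fact 2.4 with $D=1/\kappa$ would supply another set. Writing $\psi_B=\sum_{\alpha\in B}\chi_\alpha$, the number of zero-sum tuples in $B_0\times S^{r-1}$ is
$$\mathbf E\big[\psi_{B_0}\psi_S^{r-1}\big]\le|S|^{r-4}E(B_0)^{1/4}E(S)^{3/4}\le\kappa^{1/4}(ML)^{r-1}.$$

Call an $r$-circuit in $S$ *tame* if it avoids $B_0$, and $|U_i\cap U_j|\ge\tau$ whenever it meets two different parts $B_i,B_j$. By the last bound and (5.1), the probability that $S\cap C$ contains a non-tame $r$-circuit is at most
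$$\kappa^{1/4}M^{r-1}+J^2M^{r-2}2^{-M^4}\le2M^{-5}.$$
Here we used $J^2M^r=M^{O(M^3)}$.

*Step 2: circuits are spread over the parts.* Call $\alpha\in S$ *popular* if, with probability at least $M^{-6}/L$, some tame $r$-circuit through $\alpha$ lies in $C$. The probability that $C$ contains a tame $r$-circuit through an unpopular point is at most $M^{-5}$.

Fix a popular $\alpha$. Condition on the event in the definition, and select one such circuit by a fixed rule. Let $I\subseteq[J]$ index the parts met by its other $r-1$ points.

Fix $I_0\subseteq[J]$ of size $t$, where $1\le t\le r-2$. If $I_0\subseteq I$, then $C$ contains a linearly independent set consisting of $\alpha$ and one point of each $B_j$ with $j\in I_0$. A union bound gives
$$\Pr[I_0\subseteq I]\le M^6(q/L)^t.$$
For $t=r-1$, dropping one index gives the bound $M^6\rho^{-1}(q/L)^{r-1}$. We have $\rho^{-1}\le M^{16(c_1+1)(r-1)}$. So with $c_2=16c_1+22$ and $\sigma=M^{c_2}q/L$,
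$$\Pr[I_0\subseteq I]\le\sigma^{|I_0|}\qquad\text{for all }I_0.\tag{5.2}$$

*Step 3: sampling the parts.* Form $\Omega_r\subseteq[J]$ by including each index independently with probability $p=\min\{1,M^{10}\sigma\}$. Call a popular $\alpha$ *served* if $\Omega_r$ contains some set in the support of its distribution $I$.

If $p=1$, then $\alpha$ is served. Otherwise let $R=\mathbf E_I[p^{-|I|}\mathbf 1_{I\subseteq\Omega_r}]$, which has mean 1. If $I'$ is an independent copy of $I$, then (5.2) gives
$$\mathbf ER^2=\mathbf E\,p^{-|I\cap I'|}\le\mathbf E_I\sum_{I_0\subseteq I}(\sigma/p)^{|I_0|}\le(1+M^{-10})^r\le e^{M^{-7}}.$$
So $\alpha$ is served with probability at least $1/\mathbf ER^2\ge1-M^{-7}$. Also $\mathbf E|\Omega_r|=pJ\le M^{c_2+11}$.

By Markov's inequality we can fix $\Omega_r$ of size at most $3M^{c_2+11}$ that leaves at most $3M^{-6}L$ popular points unserved. The probability that $C$ contains one of them is at most $M^{-5}$.

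*Step 4: merging.* Apply Lemma 2.5, with threshold $\tau$, to the subspaces $U_j$ with $j\in\Omega_r$, taken over all $r$. There are at most $3M^{c_2+14}$ of them, so the resulting $W_i$ satisfy the stated bounds.

A served point is a sum of points from sampled subspaces whose pairwise intersections have size at least $\tau$. These subspaces must lie in the same $W_i$, so the served point does too. Thus, except with probability $4M^{-5}$, every $r$-circuit in $S\cap C$ lies in $\bigcup_iS_i$. By (5.1), the probability that some $r$-circuit meets two of the $S_i$ is at most $m^2M^{r-2}2^{-M^4}\le M^{-5}$. Summing over $r$, the total failure probability is at most $6M^{-2}\le1/M$. □

## 6. Rounding with an arbitrary tail

We prove a more precise statement, which is also needed in Section 8. Fix $\gamma=\min\{\theta/21,1/60000\}$.

THEOREM 6.1. *There is an absolute $M_0$ such that the following holds for integers $M\ge M_0$ and $\ell\ge0$, with $L=2^\ell$. Let $f$ be integer-valued with $\mathrm{tail}_{ML}(f)\le\gamma/L$. Then there are an integer-valued $F$ and $M^{O(1)}$ subspaces $W_i$, each of size at most $2^{M^{O(1)}}L$, such that*
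$$\|f-F\|_2^2\le\frac1{100L}\qquad\text{and}\qquad\hat F(\alpha)\in\frac1{2L}\mathbb Z\quad\text{for }\alpha\notin\bigcup_iW_i .$$

*Proof.* We may assume that $\mathrm{Spec}(f)\subseteq\{\alpha:\alpha_1=1\}$. Indeed, add a new first coordinate $y$ and apply that case to $(-1)^yf(x)$, obtaining $F^\#$. For the better value of $y$, take $F(x)=(-1)^yF^\#(y,x)$, and project the subspaces to $\mathbb F_2^n$. This works because $\hat F(\alpha)=\widehat{F^\#}(1,\alpha)\pm\widehat{F^\#}(0,\alpha)$.

Let $S\subseteq\mathrm{Spec}(f)$ attain the tail, and apply Proposition 5.1. Take $M_0$ large enough that $1/M\le\gamma$ and $m^22^{-M^4}\le\gamma$. Put $S_0=S\setminus\bigcup_iW_i$, $g=\mathrm P_Sf$ and $g_i=\mathrm P_{S_i}f$. The *pieces* of $g$ are $g_1,\dots,g_m$ and the single terms $\hat f(\alpha)\chi_\alpha$ with $\alpha\in S_0$. We first show that
$$\sum_{\text{pieces }v}\eta_{\ell+1}(v)\le21\gamma.\tag{6.1}$$

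*Independence within a bucket.* On the hyperplane $\alpha_1=1$, the bucket of $X_\ell$ coincides with the kernel $C$ of the uniformly random linear map $\Theta(\alpha)=(\langle\alpha,h_i\rangle+z_i\alpha_1)_{i\le\ell}$. For $v$ with spectrum in this hyperplane, define
$$\phi(v)=\mathbf E_x\,e^{2\pi iX_\ell(v)},\qquad Y(v)=1-\phi(v)^2 .$$
These depend only on $C\cap\mathrm{Spec}(v)$. Flipping $x_1$ negates $X_\ell(v)$, so $\phi(v)$ is real and $0\le Y(v)\le1$.

Given $\Theta$, the variable $X_{\ell+1}(v)$ is a sum or difference of two independent copies of $X_\ell(v)$. Hence $\mathbf EY(v)=\mathbf E[1-\cos2\pi X_{\ell+1}(v)]$, which implies
$$8\eta_{\ell+1}(v)\le\mathbf EY(v)\le20\eta_{\ell+1}(v).\tag{6.2}$$
In particular, $\mathbf EY(g)\le20N_{\ell+1}(f-g)\le40\gamma$.

Let $\Sigma$ be the sum of $Y(v)$ over all pieces, and let $\mu=\mathbf E\Sigma$. On the event in Proposition 5.1, the spans of the sets $C\cap\mathrm{Spec}(v)$ form a direct sum. The $X_\ell(v)$ are then independent as functions of $x$, so $1-Y(g)=\prod_v(1-Y(v))\le e^{-\Sigma}$. Therefore
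$$\mathbf E\frac{\Sigma}{1+\Sigma}\le\mathbf E[1-e^{-\Sigma}]\le40\gamma+1/M\le41\gamma.\tag{6.3}$$

*A second moment over the bucket.* The restrictions of $\Theta$ to two subspaces with trivial intersection are independent. So $Y(v)$ and $Y(v')$ are independent for distinct pieces when at least one is a single term from $S_0$.

For $g_i$ and $g_j$ with $1\le i<j\le m$, let $\mathcal E$ be the event that $\Theta$ is injective on $W_i\cap W_j$. It fails with probability at most $2^{-M^4}$. Given the restriction of $\Theta$ to this intersection, $Y(g_i)$ and $Y(g_j)$ are independent. Their conditional laws are the same for every injective restriction, since $GL_\ell(\mathbb F_2)$ acts transitively on injective maps and preserves kernels. Hence they are independent given $\mathcal E$, and
$$\mathbf E[Y(g_i)Y(g_j)]\le2\,\mathbf EY(g_i)\,\mathbf EY(g_j)+2^{-M^4}.$$
It follows that $\mathbf E\Sigma^2\le\mu+2\mu^2+\gamma$. By Cauchy–Schwarz and (6.3),
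$$\mu^2\le\mathbf E\Big[\frac\Sigma{1+\Sigma}\Big]\,\mathbf E[\Sigma(1+\Sigma)]\le41\gamma(2\mu+2\mu^2+\gamma).$$
As $82\gamma\le\frac12$, this gives $\mu^2\le164\gamma\mu+82\gamma^2$, so $\mu\le165\gamma$. Now (6.2) yields (6.1).

*Rounding the pieces.* For $i\ge1$, regard $g_i$ as a function on $\mathbb F_2^n/W_i^\perp$. This does not change $\eta_{\ell+1}(g_i)$. Theorem 4.1 gives $g_i=a_i+b_i+u_i$, with all three spectra in $W_i$. Here $a_i$ is integer-valued, $b_i$ is $(\ell+1)$-granular, and $u_i$ is $(\ell+1)$-reduced with $N_{\ell+1}(u_i)\le48\eta_{\ell+1}(g_i)$.

Round the coefficients of $g_0$ to write $g_0=b_0+u_0$, with $b_0$ $(\ell+1)$-granular. By (2.2),
$$N_{\ell+1}(u_0)=\sum_{\alpha\in S_0}\frac{\|2L\hat f(\alpha)\|_{\mathbb T}^2}{2L}=\sum_{\alpha\in S_0}\eta_{\ell+1}\big(\hat f(\alpha)\chi_\alpha\big).$$
The function $u_0$ is orthogonal to the other $u_i$. For distinct $i,j\ge1$ we have $|\mathbf E[u_iu_j]|\le|W_i\cap W_j|/(4L)^2$. So by (6.1),
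$$N_{\ell+1}\Big(\sum_{i\ge0}u_i\Big)\le48\cdot21\gamma+m^22^{-M^4}\le1009\gamma.$$

The function $f'=f-\sum_{i\ge1}a_i$ is integer-valued, and $b=\sum_{i\ge0}b_i$ is $(\ell+1)$-granular. Their difference is $(f-g)+\sum_{i\ge0}u_i$, so
$$N_{\ell+1}(f'-b)\le(\sqrt{2\gamma}+\sqrt{1009\gamma})^2\le1/50.$$
Theorem 3.3 gives an integer-valued, $(\ell+1)$-granular $F'$ with $\|f'-F'\|_2^2\le1/(100L)$. Take $F=F'+\sum_{i\ge1}a_i$. □

*Proof of Theorem 1.2.* Let $S$ attain the tail. If $K\le1/50$, use Theorem 1.3. If $\epsilon>\gamma$, round the *values* of $\mathrm P_Sf$ to the nearest integers. The result is within squared distance $4\epsilon$ of $f$. Its spectrum lies in $\mathrm{span}(S)$, which has size at most $2^s\le2^{K/\gamma}$.

Otherwise choose $L=2^\ell$ with $\gamma/2<L\epsilon\le\gamma$, and let $M=\lceil\max\{M_0,2K/\gamma\}\rceil$. Then $L\le s\le ML$. Theorem 6.1 gives $F$ with $\|f-F\|_2^2\le\epsilon/(50\gamma)$.

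If $\alpha\in\mathrm{Spec}(F)$ lies outside $S\cup\bigcup_iW_i$, then (2.1) gives $|\hat f(\alpha)|\ge\frac1{2L}-\frac1{100L}\ge\frac1{3L}$. There are at most $9\gamma L$ such $\alpha$. Thus $\mathrm{spar}(F)\le s+2^{M^{O(1)}}L$, as required. The degree bound follows from Fact 2.1. □

## 7. Lower bounds

We use two standard facts about the $\{0,1\}$-valued majority function on an odd number $m$ of bits. Its Fourier weight above degree $t$ is $O(t^{-1/2})$ [O'D14, §5.3]. Every $\mathbb F_2$-polynomial agreeing with it on $3/4$ of the inputs has degree $\Omega(\sqrt m)$ [Smo93].

THEOREM 7.1. *For every $B\ge1$ there is $c>0$ with the following property. For arbitrarily large $K$, there are arbitrarily large $s$ and $\{0,1\}$-valued functions $f$ with $\mathrm{tail}_s(f)\le\epsilon=K/s$, such that every $\mathbb F_2$-polynomial $B\epsilon$-close to $f$ has degree at least $\log s+K^c$. Consequently, every integer-valued $F$ with $\|f-F\|_2^2\le B\epsilon$ has $\mathrm{spar}(F)\ge2^{K^c}s$.*

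*Proof.* Choose $t=t(B)\ge1$ so that majority has weight at most $1/(4B)$ above degree $t$. For any $d$, put
$$f(y,x)=y_1\cdots y_d\,\mathrm{Maj}_m(x),\qquad s=2^d(m+1)^t,\qquad\epsilon=2^{-d}/(4B).$$
Truncating majority at degree $t$ shows that $\mathrm{tail}_s(f)\le\epsilon$. Also $K=(m+1)^t/(4B)$ does not depend on $d$.

If a polynomial $p$ is $B\epsilon$-close to $f$, then $\sum_yp(y,x)$ agrees with majority on at least $3/4$ of the inputs $x$. This sum has degree at most $\deg p-d$. For large $m$ we conclude that
$$\deg p\ge\log s+\Omega(\sqrt m)-t\log(m+1)\ge\log s+K^{1/(3t)}.$$
The last assertion follows from Fact 2.1. □

REMARK 7.2. The threshold in Theorem 1.3(2) is exact. Let $s=2^d-1\ge48$ and $f=1-2\cdot\mathbf 1_V$, where $V$ has codimension $d$. Then $\mathrm{tail}_s(f)=4/(s+1)^2$. By the uncertainty principle, every $s$-sparse function differs from $f$ on at least a $1/(2s+1)$ fraction of inputs.

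REMARK 7.3. The function $F$ in Theorem 1.2 cannot be required to take the same two values as $f$. Let $V,V'$ be subspaces of codimension $d$ whose intersection has codimension $2d$. Put $f=\mathbf 1_{V\cup V'}$, $g=\mathbf 1_V+\mathbf 1_{V'}$ and $s=2^{d+1}$. Then $g$ is $s$-sparse and $\|f-g\|_2^2=\epsilon=4/s^2$. If a $\{0,1\}$-valued $F$ is $B\epsilon$-close to $f$, then $F-g$ is nonzero and its support has density at most $(B+1)\epsilon$. Hence $\mathrm{spar}(F)\ge s^2/(4B+4)-s$.

## 8. Application to the idempotent theorem

We will express $f$ as a telescoping sum of its roundings at successive scales. The next lemma decomposes each difference. Projecting to a subspace and rounding values is the basic operation of [GS08]; here it contracts the $L_2$ norm.

LEMMA 8.1. *Let $W_1,\dots,W_m$ be subspaces whose pairwise intersections have size at most $\tau$. Let $\Delta$ be integer-valued with spectrum in $\bigcup_iW_i$, and suppose $\nu=\|\Delta\|_2^2\le1/(18m^3\tau)$. Then $\Delta=\sum_i\Delta_i$, where $\Delta_i$ is integer-valued, has spectrum in $W_i$, and satisfies $\|\Delta_i\|_1\le4\nu$.*

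*Proof.* The function $v_i=\mathrm P_{W_i}\Delta$ gives the mean of $\Delta$ on each coset of $W_i^\perp$. Every coset $Q\ne W_i$ of $W_i$ contains at most $m\tau$ points of $\mathrm{Spec}(\Delta)$. So the variance of $\Delta$ on any coset $y+W_i^\perp$ is
$$\sum_{Q\ne W_i}\Big(\sum_{\alpha\in Q}\hat\Delta(\alpha)\chi_\alpha(y)\Big)^2\le m\tau\nu.$$
An integer-valued random variable whose mean is at distance $t$ from $\mathbb Z$ has variance at least $t(1-t)\ge t/2$.

Round the values of $v_i$ to obtain $a_i$, which still has spectrum in $W_i$. Then $|v_i-a_i|\le\min\{2m\tau\nu,|v_i|\}$ pointwise. Since $\|v_i\|_1\le\nu$, we get $\|a_i\|_1\le2\nu$ and $\|v_i-a_i\|_2^2\le2m\tau\nu^2$.

If $\alpha$ lies in exactly $j\ge1$ of the subspaces, its coefficient in $\Delta-\sum_iv_i$ is $(1-j)\hat\Delta(\alpha)$. Using $(j-1)^2\le j(j-1)$ and (2.1), we obtain $\|\Delta-\sum_iv_i\|_2^2\le m^2\tau\nu^2$. Therefore
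$$\Big\|\Delta-\sum_ia_i\Big\|_2^2\le9m^3\tau\nu^2\le\nu/2.$$
The remainder satisfies the hypotheses again, so we iterate. It is always integer-valued, and hence eventually zero. The terms assigned to each $W_i$ have total $L_1$ norm at most $2\nu(1+\frac12+\cdots)=4\nu$. □

*Proof of Theorem 1.4.* An integer-valued function $G$ with spectrum in a subspace $W$ is a signed sum of $|W|\cdot\|G\|_1$ indicators of cosets of $W^\perp$. We use this observation twice.

The hypothesis gives $\mathrm{tail}_s(f)\le A^2/s$ for all $s$. With $M=\lceil\max\{M_0,A^2/\gamma\}\rceil$, Theorem 6.1 therefore applies for every $\ell\ge0$. Let $F_\ell$ and $\mathcal W_\ell$ be the resulting function and family of subspaces. Since $\|f-F_n\|_2^2<2^{-n}$, we have $F_n=f$, and so
$$f=F_0+\sum_{\ell<n}(F_{\ell+1}-F_\ell).$$

First consider $F_0$. It satisfies $\|F_0\|_2\le2A$, so it has at most $16A^2$ nonzero coefficients outside $\bigcup\mathcal W_0$. Its spectrum thus spans a subspace of dimension $M^{O(1)}$, and $F_0$ is a signed sum of $2^{M^{O(1)}}$ indicators of flats.

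Now fix $\ell$, and put $L=2^\ell$ and $\Delta=F_{\ell+1}-F_\ell$. Then $\|\hat\Delta\|_\infty\le\|\Delta\|_2^2\le1/(25L)$. Outside the subspaces of $\mathcal W_\ell\cup\mathcal W_{\ell+1}$, the coefficients of $\Delta$ are multiples of $1/(4L)$. They must therefore vanish.

Let $m=M^{O(1)}$ bound the number of these subspaces. Merge them by Lemma 2.5 with $\tau=L/m^3$, obtaining subspaces $W_i$ of size at most $2^{M^{O(1)}}L$. Lemma 8.1 applies, and gives $\Delta=\sum_i\Delta_i$ with $\|\Delta_i\|_1\le1/L$. Each $\Delta_i$ is a signed sum of at most $|W_i|/L$ indicators of flats of codimension $\dim W_i$. In particular, it is zero unless $\dim W_i\ge\ell$.

So scale $\ell$ contributes $2^{M^{O(1)}}$ flats, all with codimension between $\ell$ and $\ell+M^{O(1)}$. Each codimension receives flats from $M^{O(1)}$ scales. This proves the bound $2^{A^{O(1)}}$.

For the converse, the flats of codimension less than $d$ together involve fewer than $B2^d$ characters. The other flats contribute at most $2B\cdot2^{-d}$ to any coefficient. If $j\ge B$, choose $d$ with $B2^d\le j<B2^{d+1}$; the $j$th largest coefficient then has magnitude at most $4B^2/j$. If $j<B$, the bound $\|\hat f\|_\infty\le2B$ suffices. □

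## REFERENCES

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194, 2021.

[BC99] A. Bernasconi and B. Codenotti. Spectral analysis of Boolean functions as a graph eigenvalue problem. *IEEE Trans. Computers*, 48(3):345–351, 1999.

[BKS+10] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed–Muller codes. In *Proc. FOCS*, 2010. arXiv:0910.0641.

[CDD+24] S. Chakraborty, S. Datta, P. Dutta, A. Ghosh, and S. Sanyal. Structure of sparse Boolean functions over Abelian groups, and its application to testing. arXiv:2406.18700.

[CHZZ24] T.-M. Cheung, H. Hatami, R. Zhao, and I. Zilberstein. Boolean functions with small approximate spectral norm. arXiv:2409.10634.

[DFH17] I. Dinur, Y. Filmus, and P. Harsha. Sparse juntas on the biased hypercube. arXiv:1711.09428.

[ET12] T. Eisner and T. Tao. Large values of the Gowers–Host–Kra seminorms. *J. Anal. Math.*, 117, 2012.

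[FGKP06] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. New results for learning noisy parities and halfspaces. In *Proc. FOCS*, 2006.

[FKN02] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. in Appl. Math.*, 29, 2002.

[FKNP21] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 194, 2021.

[GGMT25] W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 201, 2025. arXiv:2311.05762.

[GMR26] A. Ghosh, S. Maitra, and M. Roy. Implicit sensing for Fourier sparse Boolean functions. In *Proc. ICLR*, 2026.

[GOS+11] P. Gopalan, R. O'Donnell, R. A. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 40(4):1075–1100, 2011.

[GS08] B. Green and T. Sanders. Boolean functions with small spectral norm. *Geom. Funct. Anal.*, 18(1):144–162, 2008.

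[GT13] T. Gur and O. Tamuz. Testing Booleanity and the uncertainty principle. *Chicago J. Theoret. Comput. Sci.*, 2013.

[KS02] G. Kindler and S. Safra. Noise-resistant Boolean functions are juntas. Manuscript, 2002.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[San19] T. Sanders. Boolean functions with small spectral norm, revisited. *Math. Proc. Cambridge Philos. Soc.*, 167, 2019. arXiv:1804.04050.

[Smo93] R. Smolensky. On representations by low-degree polynomials. In *Proc. FOCS*, 1993.

[TV06] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[TZ12] T. Tao and T. Ziegler. The inverse conjecture for the Gowers norm over finite fields in low characteristic. *Ann. Comb.*, 16, 2012.

[YZ20] G. Yaroslavtsev and S. Zhou. Fast Fourier sparsity testing. In *Proc. SOSA*, 2020. arXiv:1910.05686.
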